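# Undoing Label Noise with Observation Weights for Log-Concave Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy-penalised observation weights (DRFit) can cancel label noise in logistic regression with Gaussian covariates. The known argument uses that uncorrelated Gaussian projections are independent. We ask whether other high-dimensional distributions have this property in the form that a non-convex fit needs, where one projection is the signal and the other is picked by the optimiser.

We prove that all log-concave distributions do. For an isotropic log-concave vector in $\mathbb R^r$, the projection on a typical direction is nearly Gaussian and nearly independent of the projection on *every* orthogonal subspace of dimension $k$. The Wasserstein error is $\sqrt{k/r}$ up to logarithmic factors, and this is sharp.

We deduce that, in a logistic model with symmetric log-concave covariates and a typical signal direction, DRFit with its Gaussian tuning has a single stationary point. That point retains only a fraction $O(1/r)$ of the bias caused by mislabelling. For uniform covariates, no tuning gives a better order.

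**Keywords:** Mislabelled data, DRFit, non-convex loss, log-concave distribution, stochastic localisation, Stein's method.

## 1 Introduction

Randomly flipped labels bias logistic regression. One remedy is to build the noise rate into a corrected loss (Natarajan et al., 2013). Another is to give less weight to observations with a large loss. The DRFit method of Zetterqvist, Jörnsten and Jonasson (2021) does the latter by putting an entropy penalty on the weights. Its objective is non-convex, and is closely related to generalised cross entropy (Zhang and Sabuncu, 2018) and tilted risk (Li et al., 2021).

Let $b$ be the reciprocal of the penalty strength, $\hat s(b)$ the large-sample estimate from noisy labels, and $\hat s^*$ the logistic regression estimate from clean labels. For two Gaussian classes, Zetterqvist et al. show that $\hat s(b)$ stays on the half-line through $\hat s^*$, so that a single value $b^*$ can correct all $r$ coordinates. Their key step passes from zero correlation to independence. They expect the resulting factorisation to be roughly valid for other covariates when $r$ is large, and they leave open how to bound

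$$\frac{|\hat s(b^*)-\hat s^*|}{|\hat s(0)-\hat s^*|}. \tag{1}$$

One approach to non-Gaussian covariates is through conditional moments. Following Brillinger (1982), Li and Duan (1989) showed that a *convex* criterion finds the right direction if the conditional mean of the covariates, given the signal projection, is linear. Hall and Li (1993) proved approximate linearity for most directions in high dimension. Leeb (2013) and Steinberger and Leeb (2018) added conditional variances. For a non-convex criterion, Jensen's inequality is unavailable and two moments do not locate the optimum.

Another approach is Gaussian approximation. Most low-dimensional projections of a log-concave vector are nearly Gaussian (Klartag, 2007; Eldan and Klartag, 2008). For rates near $1/r$, see Bobkov et al. (2020) and Klartag (2026). An optimiser, however, is free to use exceptional projections, such as a coordinate of a uniform vector in a cube. Bruna et al. (2023) analyse a non-convex single-index loss for spherically symmetric laws, for laws close to Gaussian in a projected Wasserstein distance, and for some further laws by Stein's method.

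In this paper we ask whether *any* direction orthogonal to a typical signal can be appreciably dependent on it. For log-concave covariates the answer is no. The exceptional directions remain non-Gaussian, but they are all nearly independent of the signal. The same holds for whole subspaces of dimension $o(r/\log^6 r)$ (Theorem 2). We know of no earlier independence result that is uniform in this sense.

We then show that DRFit never uses an independent symmetric direction. This gives (a) the half-line property for all stationary points, up to $O(1/r)$ (Theorem 5), (b) the bound $O(1/r)$ for (1), with a $b^*$ that does not depend on the covariate law (Corollary 6), and (c) a matching lower bound (Proposition 7).

## 2 Methods

Put $\sigma(t)=1/(1+e^{-2t})$. The fitted probability of label 1 at $x\in\mathbb R^r$ is $\sigma(s^Tx)$. As in Zetterqvist et al., the true classes are equally likely, and their covariates are distributed as $Z$ and $-Z$. Each label is flipped independently with probability $q<1/2$. There is no ridge term, and we work in the large-sample limit.

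After the weights have been eliminated, DRFit maximises $\log(1+bJ_b(s))$, where

$$J_b(s)=\mathbb E\,\phi_b(s^TZ),\qquad \phi_b(t)=\frac{(1-q)\sigma(t)^b+q\sigma(-t)^b-1}{b}.$$

We may therefore work with $J_b$. Its limit $J_0$ is the ordinary log-likelihood, and $\hat s^*$ is the maximiser for $b=q=0$. With $\delta=1-2q$ and $\beta=1-b$, differentiation gives

$$\phi_b'=w\psi,\qquad w(t)=\frac{2^{-b}\cosh\beta t}{\cosh^{1+b}t},\qquad \psi(t)=\delta-\tanh\beta t .$$

Unless stated otherwise, $0\le b<1$. Then $w$ is positive, even, nonincreasing on $[0,\infty)$ and $O(e^{-2b|t|})$. The function $\psi$ is strictly decreasing, and $\phi_b''$ is a Schwartz function.

A random vector is *isotropic* if it has mean zero and identity covariance. Let $\xi$ be isotropic and log-concave with $\xi=_d-\xi$. Let $u$ be a unit vector and let $\tau>0$. We consider two models.

- **(L), the logistic model.** The covariate is $\xi$, and its true label is 1 with probability $\sigma(\tau u^T\xi)$. Then $Z$ has density $2\sigma(\tau u^Tz)$ with respect to the law of $\xi$, and $\hat s^*=\tau u$.
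- **(M), the mixture model.** Here $Z=\tau u+\xi$. This contains the Gaussian classes and the uniform examples of Zetterqvist et al.

In both models $Z$ is log-concave. The estimates are equivariant under linear maps, so a general covariance $\Sigma$ is covered by measuring errors in the norm $|\Sigma^{1/2}s|$. Sets of directions $u$ are measured by the uniform probability on the sphere.

Let $G$ be a standard normal variable independent of $\xi$, with density $\varphi$. Let $T$ have the law that $u^TZ$ has when $\xi$ is Gaussian. Its density is log-concave and equals

$$f_T(x)=(1+\tanh\tau x)f_0(x),$$

where $f_0=\varphi$ in (L) and $f_0(x)=e^{-\tau^2/2}\varphi(x)\cosh\tau x$ in (M). The even density $f_0$ is always log-concave in (L). In (M) it is log-concave exactly when $\tau\le1$.

We write $\|\cdot\|$ for the operator norm and $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor. Constants $C$ may change from line to line, but never depend on $r$ or on the law of $\xi$. We use two known facts.

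**(F1)** Unit projections of isotropic log-concave vectors have uniformly exponential tails. For two independent such vectors, $\mathbb E(\xi^T\xi')^{2m}\le C_mr^m$. Both statements follow from Borell's lemma. If log-concave densities on $\mathbb R$ converge weakly to a non-degenerate law, then the limit is log-concave, the densities are uniformly bounded, and they converge locally uniformly in the interior of its support (see Cule and Samworth, 2010).

**(F2)** Every log-concave law with covariance $A$ satisfies $\operatorname{Var}f\le C\|A\|\,\mathbb E|\nabla f|^2$. This is the Kannan–Lovász–Simonovits inequality, recently proved by Bizeul, Klartag and Lehec (2026), by Song and Zhang, and by Balasubramanian and Kasiviswanathan (2026).

## 3 Choice of weight parameter

The value $b^*$ comes from a one-dimensional problem in which $\xi$ does not appear. Put $j_b(c)=\mathbb E\phi_b(cT)$.

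**Proposition 1.**

*(i) $j_b'>0$ on $(-\infty,0]$ and $j_b'<0$ on $(\tau/\beta,\infty)$.*

*(ii) If $b=0$, or if $f_0$ is log-concave, then $j_b'$ has exactly one zero $\hat c(b)$, and $j_b''(\hat c(b))<0$.*

*(iii) If $q=0$, then $\hat c(0)=\tau$. If $q>0$, then $\hat c(0)<\tau$, and exactly one $b^*\in(0,1)$ satisfies $j_{b^*}'(\tau)=0$.*

**Proof.** Keeping the even part of the integrand gives

$$j_b'(c)=2\int_0^\infty x\,w(cx)\Delta(x)f_0(x)\,dx,\qquad \Delta(x)=\delta\tanh\tau x-\tanh\beta cx. \tag{2}$$

This proves (i).

Suppose that $j_b'(c)=0$, so that $0<\beta c\le\tau$. The function $x(\log\tanh x)'=2x/\sinh 2x$ decreases, so $\tanh\tau x/\tanh\beta cx$ is nonincreasing. Hence there is $x_0>0$ with $\Delta\ge0$ on $(0,x_0)$ and $\Delta\le0$ on $(x_0,\infty)$. For any nondecreasing $\ell$ of polynomial growth, subtracting $\ell(x_0)$ now shows that

$$\int_0^\infty \ell(x)\,x\,w(cx)\Delta(x)f_0(x)\,dx\le0. \tag{3}$$

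For $b=0$, part (ii) follows from $\phi_0''<0$. Otherwise write

$$c^2j_b'(c)=2\int_0^\infty t\,w(t)\,[\delta\tanh(\tau t/c)-\tanh\beta t]\,f_0(t/c)\,dt$$

and differentiate in $c$ at a zero. The bracket contributes a strictly negative term. The factor $f_0(t/c)$ contributes a nonpositive term, by (3) with $\ell(x)=-x(\log f_0)'(x)$. Thus $j_b''<0$ at every zero, and there is only one.

For (iii), take $c=\tau$ in (2). At $b=0$ we have $\Delta=-2q\tanh\tau x$, and at $b=1$ we have $\Delta>0$. This gives the claims on $\hat c(0)$ and the existence of $b^*$. Moreover $\partial_b\Delta>0$, and

$$-\partial_b\log w(t)=\log2+t\tanh\beta t+\log\cosh t$$

is nondecreasing for $t\ge0$. By (3), $\partial_bj_b'(\tau)>0$ whenever $j_b'(\tau)=0$. Hence $b^*$ is unique. ∎

**Remark.** Zetterqvist et al. state uniqueness under a weaker density condition. We have not been able to verify that proof and do not use it. This is why $\tau\le1$ appears for model (M) in Corollary 6.

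## 4 Theoretical results

We first prove the independence theorem. We then estimate the gradient on the half-line, and rule out stationary points away from it in a limiting problem. The theorem on DRFit combines these three steps.

### Independence of all orthogonal projections

Let $P_V$ be the orthogonal projection on a subspace $V$, and define

$$\mathcal D_k(\xi,u)=\sup_{V\perp u,\ \dim V\le k}\ \sup_{h\ 1\text{-Lipschitz}}\big|\mathbb Eh(u^T\xi,P_V\xi)-\mathbb Eh(G,P_V\xi)\big| .$$

The subspace may depend on $u$, and $P_V\xi$ need not be close to Gaussian.

**Theorem 2.** *Let $\xi$ be isotropic and log-concave in $\mathbb R^r$, $r\ge2$, and not necessarily symmetric. For all $u$ outside a set of measure at most $Cr^{-6}$,*

$$\mathcal D_k(\xi,u)\le C\sqrt{k/r}\,\log^3r\qquad\text{for all }1\le k<r.$$

**Proof.** Replacing $\xi$ by $\xi'$ changes $\mathcal D_k$ by at most twice the Wasserstein-1 distance between them. After conditioning on a large ball and restandardising, we may thus assume that the law $\mu$ of $\xi$ has compact support.

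We use the stochastic localisation $(\mu_t)$ of Eldan (2013), as presented in Klartag and Lehec (2024). Write $\mathbb E_t$, $a_t$ and $A_t$ for expectation, mean and covariance under $\mu_t$. We need the following properties.

- $\mu_0=\mu$, and $d\,\mathbb E_tf=\operatorname{Cov}_t(x,f)^TdB_t$ for continuous $f$, where $B$ is a standard Brownian motion.
- $\mu_t$ is log-concave and $\operatorname{Var}_tf\le t^{-1}\mathbb E_t|\nabla f|^2$. In particular $\|A_t\|\le1/t$.
- $\mathbb P(\exists\, t'\le t:\|A_{t'}\|\ge2)\le e^{-1/(Ct)}$ for $t\le1/(C\log^2r)$. This is their Theorem 61.

*Step 1: a random matrix with small linear statistics.* Let $M_0=I$ and $M_t'=M_tA_t$. By Itô's formula, $\operatorname{Cov}_t(x,f)$ has drift $-A_t\operatorname{Cov}_t(x,f)$. Hence $M_t\operatorname{Cov}_t(x,f)$ is a martingale, since it is bounded on bounded time intervals. For linear $f$ this reads

$$d(M_tA_t)=\sum_jM_tH_t(e_j)\,dB_t^j,\qquad H_t(v)=\mathbb E_t\big[v^T(x-a_t)\,(x-a_t)(x-a_t)^T\big].$$

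Put $\kappa_t=\sup_{|v|=1}|H_t(v)|$. For a matrix $Q$, the number $\langle H_t(v),Q\rangle$ is the covariance under $\mu_t$ of $v^Tx$ and $(x-a_t)^TQ(x-a_t)$. Cauchy–Schwarz and (F2) therefore give $\kappa_t^2\le C\|A_t\|^3$.

Set

$$t_1=r^2,\qquad R=M_{t_1}A_{t_1}-I,\qquad \Lambda^2=\int_0^{t_1}\mathbb E\big[\|M_t\|^2\kappa_t^2\big]dt.$$

The Itô isometry and the symmetry $H_t(e_j)v=H_t(v)e_j$ give, for deterministic $Q$ and $v$,

$$\mathbb E\langle Q,R\rangle^2\le\Lambda^2|Q|^2,\qquad \mathbb E|Rv|^2\le\Lambda^2|v|^2. \tag{4}$$

Let $\zeta$ be the smaller of $1/2$ and the first time that $\|A_t\|\ge2$. Then

$$\|M_t\|\le\exp\int_0^t\|A_{t'}\|\,dt'\le e\max(1,t/\zeta).$$

So $\|M_t\|^2\kappa_t^2$ is at most $C$ for $t\le\zeta$, and at most $C/(\zeta^2t)$ afterwards. The tail bound for $\zeta$ yields

$$\Lambda^2\le C+C\,\mathbb E[\zeta^{-2}\log(t_1/\zeta)]\le C\log^5r,\qquad \mathbb E\|M_{t_1}\|\le Ct_1\log^2r. \tag{5}$$

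*Step 2: the good directions.* Define

$$N(u)=\sup_{|v|=1}\big(\mathbb E(u^TRv)^2\big)^{1/2}.$$

Let $\mathcal H\subset L^2$ be the span of the entries of $R$, so that $\dim\mathcal H\le r^2$. Define $L_i:\mathbb R^r\to\mathcal H$ by $L_iv=e_i^TRv$. Then $N(u)=\|\sum_iu_iL_i\|$.

The second bound in (4) says that $\|\sum_i L_i^*L_i\|\le\Lambda^2$. For a unit vector $Y\in\mathcal H$, the first bound gives $\sum_i|L_i^*Y|^2=|\mathbb E[YR]|^2\le\Lambda^2$. Thus $\|\sum_i L_iL_i^*\|\le\Lambda^2$ as well.

Under these two bounds, the inequality for Gaussian matrix series (Tropp, 2012, Theorem 1.5) states that a standard Gaussian vector $\gamma$ satisfies

$$\mathbb P(N(\gamma)\ge x)\le(r+r^2)e^{-x^2/(2\Lambda^2)}.$$

Take $x=4\Lambda\sqrt{\log r}$ and $u=\gamma/|\gamma|$. The event $|\gamma|<\sqrt r/2$ has exponentially small probability. Hence, outside a set of measure $Cr^{-6}$,

$$N(u)\le Cr^{-1/2}\log^3r. \tag{6}$$

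*Step 3: Stein's equation in one variable.* Fix such a $u$, and let $V$ and $h$ be arbitrary. Convolve $h$ with the Gaussian of covariance $I/r$ on $\mathbb R\times V$. This changes $h$ by at most $\sqrt{(k+1)/r}$, and we may now assume that $|\nabla h|\le1$ and $|\nabla^2h|\le\sqrt r$. The function

$$f(x,y)=\int_0^1\frac{\mathbb E\big[G\,h(\lambda x+\sqrt{1-\lambda^2}\,G,\,y)\big]}{\sqrt{1-\lambda^2}}\,d\lambda$$

is the usual solution of $xf-\partial_xf=h(x,y)-\mathbb Eh(G,y)$. The formula shows that $|\nabla f|\le2$ and $|\nabla^2f|\le2\sqrt r$.

Regard $f$ as a function on $\mathbb R^r$ through the map $z\mapsto(u^Tz,P_Vz)$. Since $P_Vu=0$, the quantity to be bounded is $\mathbb E[u^T\xi f(\xi)-u^T\nabla f(\xi)]$.

Put $m=\mathbb E_{t_1}\nabla f$, so that $\mathbb Em=\mathbb E\nabla f(\xi)$. Write

$$\operatorname{Cov}_{t_1}(x,f)=A_{t_1}m+\vartheta,\qquad \vartheta=\operatorname{Cov}_{t_1}(x,f-m^Tx).$$

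Cauchy–Schwarz and two applications of the Poincaré inequality for $\mu_{t_1}$ give $|\vartheta|\le2\sqrt r\,t_1^{-3/2}$. By the martingale property in Step 1,

$$\mathbb E[u^T\xi f(\xi)-u^T\nabla f(\xi)]=\mathbb E[u^TRm]+\mathbb E[u^TM_{t_1}\vartheta].$$

The random vector $m$ has length at most 2 and lies in the fixed space $\mathbb Ru\oplus V$. Expanding it in an orthonormal basis of that space bounds the first term by $2\sqrt{k+1}\,N(u)$ in absolute value. By (5), the second term is $O(r^{-1/2}\log^2r)$. Now use (6). ∎

**Remark on the proof.** Up to transposition, $M_t$ is the derivative of the flow used by Klartag and Lehec (2025). Mikulincer and Shenfeld (2024) construct Stein kernels from a related process. What is added here is the use of both bounds in (4) in Step 2, which makes the estimate uniform in $V$.

**Remark.** A Gaussian projection with a linear conditional mean would not be enough. Let $P$ be an orthogonal projection of rank $r/2$, and let $\xi$ equal $\sqrt2P\gamma$ or $\sqrt2(I-P)\gamma$ with equal probability. Take $|Pu|^2=1/2$, which is the typical value. Then $u^T\xi$ is Gaussian and $\mathbb E[\xi\mid u^T\xi]=uu^T\xi$. Yet $v=(2P-I)u$ is orthogonal to $u$, and $|v^T\xi|=|u^T\xi|$.

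### The gradient on the half-line

Theorem 2 will locate the stationary points roughly. The rate $1/r$ comes from the next estimate. For $\chi:\mathbb R\to\mathbb R$, put

$$F_\chi(z)=\mathbb E[(1,\xi)\chi(z^T\xi)]-\mathbb E[(1,\gamma)\chi(z^T\gamma)]\in\mathbb R^{1+r}.$$

The first coordinate is of the kind studied by Bobkov et al. (2020) and Klartag (2026). We need the whole vector.

**Proposition 3.** *Let $\xi$ be symmetric, isotropic and log-concave, and let $\chi'$ be a Schwartz function. For uniform $u$,*

$$\mathbb E_u|F_\chi(u)|^2\le C_\chi/r^2,$$

*where $C_\chi$ is bounded in terms of finitely many Schwartz seminorms of $\chi'$.*

**Proof.** Let $\nu$ be the law of $\xi$ minus the law of $\gamma$, and put $S(z)=\int x\sin(z^Tx)\,d\nu(x)$. Let $g\sim N(0,I/r)$, $\omega>0$ and $a(x)=e^{-\omega^2|x|^2/(2r)}$. Then

$$\mathbb E|S(\omega g)|^2=\iint x^Ty\;a(x)a(y)\sinh(\omega^2x^Ty/r)\,d\nu(x)\,d\nu(y).$$

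We have $|\sinh t-t-t^3/6|\le|t|^5e^{|t|}$ and $a(x)a(y)e^{\omega^2|x^Ty|/r}\le1$. With $\Theta_m=\int a(x)x^{\otimes m}d\nu(x)$, fact (F1) therefore gives

$$\mathbb E|S(\omega g)|^2\le\frac{\omega^2}r|\Theta_2|^2+\frac{\omega^6}{6r^3}|\Theta_4|^2+\frac{C\omega^{10}}{r^2}. \tag{7}$$

Let $\Pi$ denote a universal polynomial in $\omega$, which may change from line to line, and put $a_0=e^{-\omega^2/2}$. By (F2), $\operatorname{Var}(|\xi|^2/r)\le C/r$. Taylor's formula in the variable $|\xi|^2/r$ gives $\operatorname{Var}a(\xi)\le\Pi/r$ and $|\mathbb Ea(\xi)-a_0|\le\Pi/r$. Now decompose

$$\mathbb E[a(\xi)\xi^{\otimes m}]=a_0\mathbb E\xi^{\otimes m}+(\mathbb Ea(\xi)-a_0)\mathbb E\xi^{\otimes m}+\operatorname{Cov}(a(\xi),\xi^{\otimes m}).$$

Let $\xi'$ be an independent copy of $\xi$. Since $|\mathbb E\xi^{\otimes m}|^2=\mathbb E(\xi^T\xi')^m$, the middle term has squared norm at most $\Pi r^{m/2-2}$.

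For $m=2$, the last term has squared norm at most $\Pi/r$, because $\operatorname{Var}(\xi^TQ\xi)\le C|Q|^2$. For $m=4$, its squared norm is

$$\mathbb E\big[(a(\xi)-\mathbb Ea)(a(\xi')-\mathbb Ea)(\xi^T\xi')^4\big]\le\operatorname{Var}a(\xi)\,\big(\mathbb E(\xi^T\xi')^8\big)^{1/2}\le\Pi r .$$

The same bounds hold for $\gamma$.

In $\Theta_2$ the first terms cancel. In $\Theta_4$ they leave $a_0K$, where $K=\mathbb E\xi^{\otimes4}-\mathbb E\gamma^{\otimes4}$. For a symmetric 3-tensor $Q$,

$$\langle K,e_i\otimes Q\rangle=\mathbb E[\xi_ip_Q(\xi)],\qquad p_Q(x)=\langle Q,x^{\otimes3}\rangle-3\sum_{j,l}Q_{jll}x_j .$$

Both $\nabla p_Q(\xi)$ and $\nabla^2p_Q(\xi)$ have mean zero. Three applications of (F2) thus give $\operatorname{Var}p_Q(\xi)\le C|Q|^2$. Each of the $r$ slices of $K$ then has bounded norm, so $|K|^2\le Cr$.

We have shown that $|\Theta_2|^2\le\Pi/r$ and $|\Theta_4|^2\le\Pi r$. By (7),

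$$\mathbb E|S(\omega g)|^2\le\omega^2\Pi/r^2.$$

Fourier inversion for $\chi'$ gives rapidly decreasing functions $h_1,h_2$ such that

$$\chi(x)=\chi(0)+\int_0^\infty\big[h_1(\omega)(1-\cos\omega x)+h_2(\omega)\sin\omega x\big]\frac{d\omega}\omega .$$

Since $\nu$ is symmetric and has total mass zero,

$$F_\chi(z)=\int_0^\infty\Big(h_1(\omega)\int_0^\omega z^TS(\omega'z)\,d\omega',\ \ h_2(\omega)S(\omega z)\Big)\frac{d\omega}\omega .$$

Minkowski's inequality yields $\mathbb E[|F_\chi(g)|^2;|g|\le2]\le C_\chi/r^2$.

It remains to pass to the sphere. The density of $|g|$ is at least $\sqrt r/C$ on $I=[1,1+r^{-1/2}]$. So the average of $\mathbb E_u|F_\chi(\rho u)|^2$ over $\rho\in I$ is at most $C_\chi/r^2$. The same holds for $\tilde\chi(x)=x\chi'(x)$, and $\rho\,\partial_\rho F_\chi(\rho u)=F_{\tilde\chi}(\rho u)$. The claim now follows from

$$|F_\chi(u)|\le\frac1{|I|}\int_I|F_\chi(\rho u)|\,d\rho+\int_I|\partial_\rho F_\chi(\rho u)|\,d\rho .\qquad ∎$$

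### Independent directions are not used

Independence does not make the orthogonal projections Gaussian, so the Gaussian argument still does not apply. The next result replaces it.

**Proposition 4.** *Let $Y$ be independent of $T$, and either zero or symmetric with a log-concave density. Let $c\in\mathbb R$ and $U=cT+Y$. If*

$$\mathbb E[T\phi_b'(U)]=\mathbb E[Y\phi_b'(U)]=0,$$

*then $Y=0$, $j_b'(c)=0$ and $\mathbb E\phi_b''(cT)<0$.*

**Proof.** Let $f$ be bounded, even and nonincreasing on $[0,\infty)$. For $x\ge0$,

$$\mathbb Ef(|c|T+x)-\mathbb Ef(|c|T-x)=\int_0^\infty[f_T(y)-f_T(-y)]\,[f(|c|y+x)-f(|c|y-x)]\,dy\le0. \tag{8}$$

The hypotheses imply $\mathbb E[U\phi_b'(U)]=0$.

Suppose first that $c\le0$. Then $Y\ne0$, by Proposition 1(i). Applying (8) to the density of $Y$ shows that the density of $U$ satisfies $f_U(x)\le f_U(-x)$ for $x\ge0$. Therefore

$$\mathbb E[U\phi_b'(U)]=\delta\,\mathbb E[Uw(U)]-\mathbb E[Uw(U)\tanh\beta U]<0,$$

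which is a contradiction. Hence $c>0$.

Write $\tilde{\mathbb E}$ for expectation under the probability measure with density proportional to $w(U)$. Then $\tilde{\mathbb E}[U\psi(U)]=0$. We claim that $\tilde{\mathbb E}\psi(U)>0$. If $q=0$, then $\psi>0$. Otherwise $\psi$ has a zero $t_0>0$, and

$$t_0\tilde{\mathbb E}\psi(U)=\tilde{\mathbb E}[(t_0-U)\psi(U)]>0.$$

This sign-change device is from Zetterqvist et al.

Suppose that $Y\ne0$. By (8) with $f=w$ and the symmetry of $Y$, we have $\tilde{\mathbb E}Y\le0$. Since $f_T$ is log-concave, the law of $Y$ given $U=t$ has monotone likelihood ratio in $t$. Thus $h(U)=\mathbb E[Y\mid U]$ is nondecreasing in $U$. It is not constant, because $\operatorname{Cov}(h(U),U)=\operatorname{Var}Y$. As $\psi$ is strictly decreasing, Chebyshev's association inequality gives

$$\tilde{\mathbb E}[Y\psi(U)]=\tilde{\mathbb E}[h(U)\psi(U)]<\tilde{\mathbb E}Y\cdot\tilde{\mathbb E}\psi(U)\le0 .$$

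This contradicts the hypothesis. So $Y=0$ and $j_b'(c)=0$.

Finally, let $h=-(\log f_T)'$, which is strictly increasing. Integration by parts gives $\mathbb E[h(T)w(cT)]=c\,\mathbb Ew'(cT)$. This is nonpositive, since $w'$ is odd, and $w'(y)\le0$ and $f_T(y)\ge f_T(-y)$ for $y\ge0$. The association inequality now gives $\tilde{\mathbb E}[h(T)\psi(cT)]<0$. Integrating by parts again,

$$c\,\mathbb E\phi_b''(cT)=\mathbb E[h(T)\phi_b'(cT)]<0.\qquad ∎$$

### Recovery of the clean estimate

**Theorem 5.** *Fix the model (L) or (M), and fix $\tau>0$, $q\in[0,1/2)$ and $b\in[0,1)$. There is a constant $C$, and for each $\varepsilon\in(0,1)$ an integer $r_0$, with the following property. Let $r\ge r_0$ and let $\xi$ be any symmetric isotropic log-concave vector in $\mathbb R^r$. Then, for all $u$ outside a set of measure at most $\varepsilon$:*

*(i) $J_b$ attains its maximum, and all its stationary points lie within $C/(r\sqrt\varepsilon)$ of the half-line $\{cu:c>0\}$.*

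*(ii) If $j_b$ has a unique maximiser $\hat c$ and $j_b''(\hat c)<0$, then $J_b$ has a unique maximiser $\hat s(b)$, and*

$$|\hat s(b)-\hat cu|\le\frac C{r\sqrt\varepsilon}.$$

*(iii) If in addition $\hat c$ is the only zero of $j_b'$, then $\hat s(b)$ is the only stationary point of $J_b$.*

**Proof.** We drop the index $b$. By Proposition 1(i), the zero set $\mathcal Z$ of $j'$ is a nonempty compact subset of $(0,\infty)$.

Consider any sequence $(\xi_n,u_n)$, in varying dimensions, with $\mathcal D_1(\xi_n,u_n)\to0$. Let $v_n\perp u_n$ be any unit vectors. By (F1), along a subsequence $v_n^T\xi_n$ converges in law to a symmetric log-concave variable $Y_0$ of variance one. Then $(u_n^T\xi_n,v_n^T\xi_n)$ converges to $(G,Y_0)$ with independent components. In both models it follows that

$$(u_n^TZ_n,v_n^TZ_n)\Rightarrow(T,Y_0),\qquad T\text{ and }Y_0\text{ independent}. \tag{9}$$

The tails are uniformly exponential, so expectations of continuous functions of polynomial growth converge too. Steps 1–3 use (9) to obtain statements that hold whenever $\mathcal D_1$ is small enough.

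*Step 1: no distant stationary points.* We claim that there is $R_0$ such that $s^T\nabla J(s)<0$ whenever $|s|\ge R_0$ and $\mathcal D_1\le1/R_0$.

Otherwise there is a sequence as above, with objectives $J_n$, and there are $s_n$ with $|s_n|\to\infty$ and $s_n^T\nabla J_n(s_n)\ge0$. By (9), we may assume that $U_n=s_n^TZ_n/|s_n|$ converges in law to $U=cT+\sqrt{1-c^2}\,Y_0$ for some $c\in[-1,1]$. Zero is an interior point of the support of $U$.

If $b>0$, then (F1) and dominated convergence give

$$|s_n|\,s_n^T\nabla J_n(s_n)=\int t\phi'(t)f_{U_n}(t/|s_n|)\,dt\ \longrightarrow\ -f_U(0)\int t\,w(t)\tanh\beta t\,dt<0 .$$

If $b=0$, then $s_n^T\nabla J_n(s_n)/|s_n|\to\delta\,\mathbb EU-\mathbb E|U|<0$. Both cases are contradictions, and the claim follows. In particular $J$ attains its maximum.

*Step 2: rough location.* Fix $\eta>0$. If $\mathcal D_1$ is small enough, then every stationary point is within $\eta$ of $\mathcal Zu$.

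To see this, take stationary points $s_n=c_nu_n+\rho_nv_n$ along a sequence as above. They are bounded by Step 1, so we may assume that $(c_n,\rho_n)\to(c,\rho)$. By (9), the equations $u_n^T\nabla J_n(s_n)=v_n^T\nabla J_n(s_n)=0$ give in the limit the hypotheses of Proposition 4, with $Y=\rho Y_0$. Hence $\rho=0$ and $c\in\mathcal Z$.

If the $s_n$ are maximisers, then passing to the limit in $J_n(s_n)\ge J_n(c'u_n)$ shows that $c$ maximises $j$. So in case (ii) every maximiser is within $\eta$ of $\hat cu$.

*Step 3: curvature.* Let $c_n\to c\in\mathcal Z$, and let $z_n=x_nu_n+y_nv_n$ be unit vectors with $(x_n,y_n)\to(x,y)$. By (9),

$$z_n^T\nabla^2J_n(c_nu_n)z_n\longrightarrow x^2j''(c)+y^2\,\mathbb E\phi''(cT).$$

The last expectation is negative on $\mathcal Z$, by Proposition 4. Moreover $\nabla^2J$ is Lipschitz in operator norm with a dimension-free constant, by (F1) and the boundedness of $\phi'''$. So there are $\lambda>0$ and $0<\eta<\min\mathcal Z$ such that, for small $\mathcal D_1$:

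- (a) $v^T\nabla^2J(s)v\le-\lambda$ for all unit $v\perp u$ and all $s$ within $\eta$ of $\mathcal Zu$;
- (b) in case (ii), $\nabla^2J(s)\preceq-\lambda I$ for all $s$ within $\eta$ of $\hat cu$.

*Step 4: the rate.* Put $[c_1,c_2]=[\min\mathcal Z-\eta,\max\mathcal Z+\eta]$ and

$$\Gamma(u)=\sup_{c_1\le c\le c_2}|\nabla J(cu)-j'(c)u| .$$

In (L), we have $\nabla J(cu)=\mathbb E[\xi\chi_c(u^T\xi)]$ with $\chi_c(x)=2\sigma(\tau x)\phi'(cx)$. In (M), we have $\nabla J(cu)=\mathbb E[(\tau u+\xi)\chi_c(u^T\xi)]$ with $\chi_c(x)=\phi'(c\tau+cx)$. For Gaussian $\xi$, both expressions equal $j'(c)u$. Hence

$$\Gamma(u)\le(1+\tau)\Big(|F_{\chi_{c_1}}(u)|+\int_{c_1}^{c_2}|F_{\partial_c\chi_c}(u)|\,dc\Big).$$

Proposition 3 applies uniformly to these functions, and gives $\mathbb E_u\Gamma^2\le C/r^2$. Now use Markov's inequality and Theorem 2. For large $r$, outside a set of measure $\varepsilon$, we have $\Gamma\le C/(r\sqrt\varepsilon)$ and $\mathcal D_1$ is small enough for Steps 1–3.

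Let $s=cu+\rho v$ be stationary, where $\rho\ge0$ and $v\perp u$ is a unit vector. By Step 2, $c\in[c_1,c_2]$ and the segment from $cu$ to $s$ is within $\eta$ of $\mathcal Zu$. By (a),

$$0=v^T\nabla J(s)\le v^T\nabla J(cu)-\lambda\rho\le\Gamma-\lambda\rho .$$

This proves (i).

By (b), the ball of radius $\eta$ about $\hat cu$ contains at most one stationary point, and such a point is within $|\nabla J(\hat cu)|/\lambda\le\Gamma/\lambda$ of the centre. By Step 2, the ball contains all maximisers in case (ii), and all stationary points in case (iii). ∎

**Corollary 6.** *Let $0<q<1/2$. Consider model (L) with any $\tau>0$, or model (M) with $\tau\le1$, and let $b^*$ be as in Proposition 1. For $r\ge r_0(\varepsilon,\tau,q)$, for every symmetric isotropic log-concave $\xi$, and for all $u$ outside a set of measure at most $\varepsilon$, the maximiser $\hat s(b^*)$ is the only stationary point of $J_{b^*}$, and*

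$$\frac{|\hat s(b^*)-\hat s^*|}{|\hat s(0)-\hat s^*|}\le\frac{C(\tau,q)}{r\sqrt\varepsilon}.$$

*In model (M) with $\tau>1$, the same bound holds provided that $\tau$ is the unique maximiser of $j_{b^*}$ and $j_{b^*}''(\tau)<0$.*

**Proof.** Apply Theorem 5 with the noise rate and weight parameter equal to $(q,b^*)$, $(0,0)$ and $(q,0)$. By Proposition 1, the values of $\hat c$ are $\tau$, $\tau$ and $\hat c(0)<\tau$. So the numerator is at most $C/(r\sqrt\varepsilon)$. For large $r$, the denominator is at least $(\tau-\hat c(0))/2$. ∎

**Remark.** By Step 1, the trajectories of $\dot s=\nabla J_{b^*}(s)$ are bounded. When the stationary point is unique, gradient flow therefore reaches $\hat s(b^*)$ from every starting value.

## 5 Uniform covariates

Zetterqvist et al. computed (1) numerically for uniform covariates in the plane. The same family shows that our rates are sharp. In this section $\xi$ is uniform on $[-\sqrt3,\sqrt3]^r$.

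**Proposition 7.** *Consider model (L) with $0<q<1/2$. There is $c_0=c_0(\tau,q)>0$ such that, for a set of $u$ whose measure tends to one, every stationary point $s$ of every $J_b$, $0\le b\le1$, satisfies $|s-\hat s^*|\ge c_0/r$.*

**Proof.** The Hessians of the $J_b$ are uniformly bounded. It is therefore enough to show that $|\nabla J_b(\tau u)|\ge1/(Cr)$ for all $b$.

By symmetry, $\nabla J_b(\tau u)=\mathbb E[\xi\chi_b(u^T\xi)]$, where $\chi_b(x)=w(\tau x)\Delta(x)$ and $\Delta$ is as in (2) with $c=\tau$. The first five derivatives of $\chi_b$ are bounded uniformly in $b$. The coordinates of $\xi$ are independent and symmetric, with fourth cumulant $-6/5$. Taylor expansion in $\xi_i$ gives

$$\mathbb E[\xi_i\chi_b(u^T\xi)]=u_i\,\mathbb E\chi_b'(u^T\xi)-\tfrac15u_i^3\,\mathbb E\chi_b'''(u^T\xi)+O(|u_i|^5).$$

In probability, $r\sum u_i^4\to3$, $r^2\sum u_i^6\to15$ and $r^4\sum u_i^{10}\to945$. The part of $(u_i^3)_i$ orthogonal to $u$ thus has length $(\sqrt6+o(1))/r$.

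By the central limit theorem, the component of the gradient along $u$ is $\mathbb E\chi_b'(G)+o(1)=j_b'(\tau)+o(1)$. The orthogonal component has length

$$\frac{\sqrt6}{5r}\big(|\mathbb E\chi_b'''(G)|+o(1)\big).$$

Both estimates are uniform in $b$. By compactness, it remains to show that $j_b'(\tau)$ and $\mathbb E\chi_b'''(G)$ have no common zero in $[0,1]$.

The first vanishes only at $b^*$. There $\mathbb E[G\chi_{b^*}(G)]=0$, and $\Delta$ is not identically zero since $\Delta(\infty)=-2q$. With $x_0$ as in the proof of Proposition 1,

$$\mathbb E\chi_{b^*}'''(G)=\mathbb E[(G^3-3G)\chi_{b^*}(G)]=\mathbb E[(G^2-x_0^2)\,G\chi_{b^*}(G)]<0.\qquad ∎$$

**Remark.** Some directions must be excluded in Corollary 6. Take a direction from the proof above in a fixed large dimension, and pad it with zeros. The gradient at $\tau u$ keeps its length. For this direction the error stays bounded away from zero as $r\to\infty$, for every $b\in[0,1]$.

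**Proposition 8.** *If $\max_i|u_i|$ is below a small universal constant, then $\mathcal D_k(\xi,u)\ge\sqrt{k/r}\,/(C\log r)$ for $1\le k<r$.*

**Proof.** Let $I$ index the $k$ largest $|u_i|$, so that $\eta^2=\sum_{i\in I}u_i^2\ge k/r$. Let $V$ be the span of the vectors $e_i-u_iu$, $i\in I$, and put $U=u^T\xi$. Then $(P_V\xi)_i=\xi_i-u_iU$ for $i\in I$.

The function $\Phi(y)=\eta^{-1}\sum_{i\in I}u_i\sin y_i$ is odd and 1-Lipschitz. Also

$$\mathbb E[U\sin(\xi_i-u_iU)]=u_i\,\mathbb E[\xi_i\sin\xi_i-\cos\xi_i]+O(u_i^2)=-u_i\cos\sqrt3+O(u_i^2).$$

Since $\cos\sqrt3<0$, we get $\mathbb E[U\Phi(P_V\xi)]\ge\eta/C$.

Both factors are centred 1-Lipschitz functions of $\xi$, and so have exponential tails. Clipping each at $\pm C\log r$ changes the expectation by $O(r^{-2})$. The clipped product is a $C\log r$-Lipschitz test function, and its expectation is zero when $U$ is replaced by $G$. ∎

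## 6 Discussion

For log-concave covariates, a typical signal direction is nearly independent of every low-dimensional projection with which it is uncorrelated. This carries the Gaussian analysis of DRFit over to all symmetric log-concave laws, including the global shape of the objective. In the logistic model, for a typical direction, the worst order of the ratio (1) over these laws is exactly $1/r$.

The results concern the large-sample objective with fixed $\tau$ and $q$. The tuning $b^*$ depends on these two numbers, and the compactness argument gives no numerical value for $r_0$. For mixtures with $\tau>1$, the half-line property is unconditional, but recovery of the length is conditional on the one-dimensional Gaussian problem.

Theorem 2 needs no symmetry and allows $k$ almost as large as $r$, while our application used only $k=1$. It may therefore also help with skewed covariates, and with networks whose first layer has $k$ units. Both would require a replacement for Proposition 4.
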